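# Lowering the maximal head size by one can make a sparse ancestral graph almost complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Evans (2024) search over maximal ancestral graphs (MAGs) with bounded head size. They justify the bound by showing that a MAG with maximal head size $k\ge 2$ always has an $\mathcal I$-map with smaller heads. We show that in the worst case no such $\mathcal I$-map is much better than the complete graph. For all $k\ge2$ and $n\ge d\ge 800k\log_2k$, we construct a MAG with $n$ vertices, degree at most $d$ and maximal head size $k$, such that every $\mathcal I$-map with smaller heads has at most $28n^2(\log_2k)/d+dn$ nonadjacent pairs. Conversely, every MAG with these parameters has a directed acyclic $\mathcal I$-map with at least $n^2/(20k^2(d+1))-n$ nonadjacent pairs. The order $n^2/d$ is therefore exact when $k$ is fixed, $n$ is large and $d\le\sqrt n$. For each fixed $k\ge4$, we also show that the sparsest $\mathcal I$-map with smaller heads is NP-hard to approximate within a factor $c_kn$, for some $c_k>0$. The factor $n$ is trivial to achieve.

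## 1 Introduction

*Maximal ancestral graphs* (MAGs) describe the conditional independences among the observed variables of a *directed acyclic graph* (DAG) with latent variables (Richardson and Spirtes, 2002). Hu and Evans (2024) learn MAGs by greedy search with an entropy score. The adding and deleting phases of their algorithm take polynomial time if the degree, the maximal head size and the number of discriminating paths are all bounded (their Proposition 5.2).

The true head size is unknown, so the chosen bound may be too small. Their Proposition 5.1 addresses this case: a MAG with maximal head size $k\ge2$ has an *$\mathcal I$-map* with smaller heads, that is, a MAG with smaller heads that asserts no false independence. They note that their construction need not be minimal. A complete DAG is always such an $\mathcal I$-map, so the value of the restriction depends on whether a *sparse* one exists. One might hope that lowering the head size by just one costs few edges.

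We show that it can cost almost all possible edges. For every $k\ge2$ and $\varepsilon>0$, there are arbitrarily large MAGs with maximal head size $k$, and degree bounded in terms of $k$ and $\varepsilon$, whose $\mathcal I$-maps with smaller heads all have at least $(1-\varepsilon)\binom n2$ edges. For these graphs, a search space with bounded degree and head size below $k$ contains no correct model.

More precisely, fix $k$, let $n$ be large, and let the degree bound satisfy $800k\log_2k\le d\le\sqrt n$. The number of nonadjacent pairs that can always be kept is then of order $n^2/d$. This order is the same whether we allow heads of size $k-1$ or only DAGs.

For fixed $k\ge4$, the good and bad cases are also hard to tell apart. Given a MAG of degree at most $6k$ and maximal head size $k$, it is NP-hard to decide whether it has an $\mathcal I$-map with smaller heads and bounded degree, or whether all its $\mathcal I$-maps with smaller heads have $\Omega(n^2)$ edges.

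### 1.1 Past work on $\mathcal I$-maps with restricted structure

Every ordering of the variables gives a DAG that is an $\mathcal I$-map (Verma and Pearl, 1990), and it is well known that a poor ordering can give a dense one. Bernstein et al. (2020) extend this construction from orderings to partial orders and MAGs. They show that a sparsest $\mathcal I$-map is Markov equivalent to the true graph when there is no restriction on heads. We share their view of an $\mathcal I$-map through its ancestral order. Our lower bounds cover all such orders, including those that contradict the true one.

The closest hardness result is that of Chickering et al. (2004): in the presence of latent variables, finding the DAG $\mathcal I$-map with the fewest parameters is NP-hard. Their reduction forces a choice of direction for each confounded pair, and we use a choice of the same kind. Claassen et al. (2013) observe that this reduction fails once bidirected edges are allowed, and show that MAGs of bounded degree can be learned with polynomially many independence tests. Our hardness result allows bidirected edges, and gives an approximation gap of the largest possible order.

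Other score-based methods restrict the size of districts (Chen et al., 2021; Rantanen et al., 2021). Every head lies in a district, so our density bounds also hold for $\mathcal I$-maps whose districts have fewer than $k$ vertices. None of our results uses Meek's conjecture.

Section 2 collects definitions and known facts. Section 3 gives the construction, Section 4 the matching bound, and Section 5 the hardness result.

## 2 Preliminary

An *acyclic directed mixed graph* (ADMG) has directed and bidirected edges and no directed cycle. A pair of vertices may carry one edge of each kind. We write $\mathrm{pa}$ and $\mathrm{an}$ for parents and ancestors, and every vertex is its own ancestor. Vertices joined by a bidirected edge are *siblings*, and the connected components of the bidirected part are the *districts*.

A set $A$ is *ancestral* if $\mathrm{an}(A)=A$. Two vertices are *comparable* if one is an ancestor of the other. A *chain* is a set of pairwise comparable vertices, and an *antichain* is a set of pairwise incomparable ones. The *degree* of a graph is the largest number of neighbours of a vertex. Logarithms are to base 2, and $[n]=\{1,\dots,n\}$.

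### 2.1 MAGs, heads and $\mathcal I$-maps

A nonendpoint of a path is a *collider* if both of its edges on the path have an arrowhead at it. Vertices $a,b$ are *m-separated* by $C$ if every path between them has a noncollider in $C$ or a collider outside $\mathrm{an}(C)$. We write $\mathcal I(\mathcal G)$ for the m-separations of $\mathcal G$. It will be convenient to say that a set $A$ *containing* $a$ and $b$ **separates** them if they are m-separated by $A\setminus\{a,b\}$.

An ADMG is an *ancestral graph* if no two siblings are comparable. It is a *MAG* if, in addition, every nonadjacent pair is m-separated by some set. An *inducing path* is a path whose nonendpoints are all colliders, each an ancestor of an endpoint.

**Definition 2.1.** A *head* is an antichain $H$ that lies in one district of the subgraph induced by $\mathrm{an}(H)$. We write $h(\mathcal G)$ for the largest size of a head of $\mathcal G$.

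Thus $h(\mathcal G)$ is at most the largest size of an antichain within a district, and the MAGs with $h(\mathcal G)=1$ are the DAGs.

**Definition 2.2.** An *$\mathcal I$-map* of a MAG $\mathcal G$ is a MAG $\mathcal G'$ on the same vertices with $\mathcal I(\mathcal G')\subseteq\mathcal I(\mathcal G)$.

### 2.2 Known facts and two lemmas

For an ancestral set $A$ and $v\in A$, put $M_A(v)=D\cup\mathrm{pa}(D)$, where $D$ is the district of $v$ in the subgraph induced by $A$. We use four published results.

- **(F1)** In an ancestral graph, let $a,b\in A$. If some path between $a$ and $b$ has all its colliders in $\mathrm{an}(A)$ and no noncollider in $A$, then $A$ does not separate $a$ and $b$ (Richardson and Spirtes, 2002, Corollary 3.15).
- **(F2)** An ancestral graph is a MAG if and only if no inducing path joins nonadjacent vertices. In a MAG, $\mathrm{an}(\{a,b\})$ separates any nonadjacent $a,b$ (Richardson and Spirtes, 2002, Theorem 4.2).
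- **(F3)** Let $v_1,\dots,v_n$ be a topological ordering of a MAG, and let $A_i=\{v_1,\dots,v_i\}$. The DAG in which $v_i$ has parents $M_{A_i}(v_i)\setminus\{v_i\}$ is an $\mathcal I$-map. This combines the ordered local Markov property (Richardson, 2003) with the construction of Verma and Pearl (1990).
- **(F4)** For every ADMG there is a MAG with the same m-separations and the same heads. Two vertices are adjacent in this MAG exactly when an inducing path joins them in the ADMG (Hu and Evans, 2020, Section 3.3 and Proposition 3.6).

**Lemma 2.1.** *In an ADMG, let $\pi$ be an inducing path between $a$ and $b$ with at least one nonendpoint. Let $D$ be the district containing its nonendpoints, and suppose that no two siblings in $D$ are comparable. Then all edges of $\pi$ are bidirected, and the neighbour of each endpoint on $\pi$ is an ancestor of the other endpoint.*

*Proof.* Let $u$ and $w$ be the neighbours of $a$ and $b$ on $\pi$. The edge between $a$ and $u$ has an arrowhead at $u$. Hence $u\notin\mathrm{an}(a)$, by acyclicity if the edge is directed and by assumption otherwise. Likewise $w\notin\mathrm{an}(b)$. So $u\in\mathrm{an}(b)$ and $w\in\mathrm{an}(a)$.

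If $a\to u$, then $w\in\mathrm{an}(a)\subseteq\mathrm{an}(b)$, a contradiction. The edge $b\to w$ is excluded in the same way. All other edges of $\pi$ join two colliders. ∎

**Lemma 2.2.** *Let $\mathcal G'$ be an $\mathcal I$-map of $\mathcal G$.*

1. *Vertices adjacent in $\mathcal G$ are adjacent in $\mathcal G'$.*
2. *If $a,b$ are nonadjacent in $\mathcal G'$, then $\mathrm{an}_{\mathcal G'}(\{a,b\})$ separates them in $\mathcal G$.*
3. *An antichain of $\mathcal G'$ that induces a connected subgraph of $\mathcal G$ is a head of $\mathcal G'$.*

*Proof.* Part 2 follows from (F2) and $\mathcal I(\mathcal G')\subseteq\mathcal I(\mathcal G)$. It implies part 1, since adjacent vertices cannot be separated. The antichain in part 3 is therefore connected in $\mathcal G'$, and all edges within an antichain are bidirected. ∎

## 3 Sparse MAGs whose $\mathcal I$-maps with smaller heads are dense

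### 3.1 Heads of size two

The case $k=2$ shows the main idea.

**Example 3.1.** Let $q\ge3$ and take the $n=Lq$ vertices $(t,i)\in[L]\times[q]$. Call $t$ the *level* and $i$ the *track*. The edges are
$$(t,i)\leftrightarrow(t+1,i),\qquad (t,i)\to(t+1,j)\quad\text{for }j\ne i.$$
This is the pattern of a vector autoregression with moving average errors, and its degree is at most $2q$. Siblings are incomparable, and each vertex is an ancestor of all vertices two or more levels above it. The districts are the tracks, so heads have size at most two. By Lemma 2.1 and (F2), the graph is a MAG.

Take any DAG $\mathcal I$-map, with a topological ordering. Suppose that $b=(t,i)$ is nonadjacent in this DAG to a vertex $a$ of level $s\le t-2$. The initial segment $A$ that ends at the later of $a$ and $b$ separates them in the DAG, and hence in the MAG.

In the MAG, consider the path from $a$ to $(s+1,i)$ and then along track $i$ to $b$. Its nonendpoints are colliders, and all except $(t-1,i)$ are ancestors of $b$. By (F1), $A$ contains no child of $(t-1,i)$. Thus $b$ is the first vertex of its level in the ordering.

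Each level therefore has at most one such $b$, and the DAG has at most $n^2/(2q)+qn/2$ nonadjacent pairs. Already at degree six, it must contain a fraction $2/3-o(1)$ of all possible edges.

This argument needs a total ordering. If the $\mathcal I$-map may have bidirected edges, many vertices of a level can be incomparable, and none of them has to come first. We now arrange that too many such vertices force a head of size $k$ in the level below.

### 3.2 The construction

Let $k\ge2$ and $q=kg\ge3$, and partition the tracks $[q]$ into $g$ *groups* of size $k$. Fix a tournament on $[q]$: for distinct $i,j$, exactly one of $i\Rightarrow j$ and $j\Rightarrow i$ holds.

**Definition 3.1.** Given $n\ge q$, put $L=\lfloor n/q\rfloor$. The graph $\mathcal G$ has the vertices $[L]\times[q]$, together with $n-Lq$ isolated vertices. Its edges are as follows.

| Difference in level | Edge | Condition |
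|---|---|---|
| 0 | $(t,i)\leftrightarrow(t,j)$ | $i\ne j$ are in the same group |
| 1 | $(t,i)\to(t+1,j)$ | $i\Rightarrow j$ |
| 2 | $(t,i)\leftrightarrow(t+2,i)$ | all $i$ |
| 2 | $(t,i)\to(t+2,j)$ | $i\ne j$ |
| 3 | $(t,i)\to(t+3,j)$ | all $i,j$ |

We will use the following property:
$$(s,i)\in\mathrm{an}((t,j))\quad\text{if } t-s\ge3,\text{ or if } t-s=2\text{ and } i\ne j. \tag{1}$$
For differences 2 and 3 there is a directed edge. For difference 4, pass through $(s+2,l)$ with $l\notin\{i,j\}$. For larger differences, first move to $(s+3,l)$ with $l\ne j$, and use induction.

**Lemma 3.1.** *The graph $\mathcal G$ is a MAG of degree at most $6q$, and $h(\mathcal G)=k$.*

*Proof.* A vertex has at most $(k-1)+(q-1)+2q+2q\le6q$ neighbours.

Directed edges increase the level, so $\mathcal G$ is acyclic and each level is an antichain. A directed path from $(t,i)$ to $(t+2,i)$ would require $i\Rightarrow j\Rightarrow i$ for some $j$. Hence $\mathcal G$ is an ancestral graph.

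Apart from the isolated vertices, each district consists of the vertices with tracks in one group and levels of one parity. Suppose an inducing path with a nonendpoint joins $a$ and $b$, at levels $s\le t$. By Lemma 2.1, $a$ and $b$ are in one district, and a sibling of $b$ other than $a$ is an ancestor of $a$. This sibling has level at least $t-2$, so $s>t-2$. By parity $s=t$, and then $a$ and $b$ are adjacent. So $\mathcal G$ is a MAG by (F2).

By (1), two incomparable vertices in one district are either in the same level or of the form $(t,i),(t+2,i)$. Any third vertex of the district is comparable with one member of a pair of the second kind. So an antichain within a district has size at most $\max(k,2)=k$. Finally, $\{t\}\times K$ is a head for each group $K$. ∎

### 3.3 Separating sets

A set that separates a vertex from a much lower vertex is almost determined on the preceding level.

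**Lemma 3.2.** *Let $b=(t,l)$, let $a$ have level $s\le t-4$, and suppose that $A$ separates $a$ and $b$ in $\mathcal G$. Then*
$$(t-1,i)\in A\ \text{ whenever } i\Rightarrow l,\qquad (t-1,j)\notin A\ \text{ whenever } l\Rightarrow j.$$

*Proof.* Every vertex of level $s+2$ or $s+3$ is joined to $a$ by an edge with an arrowhead at that vertex. For $u\ge s+2$, let $u_0\in\{s+2,s+3\}$ have the parity of $u$. Let $\pi(u,i)$ be the path that goes from $a$ to $(u_0,i)$ and continues
$$(u_0,i)\leftrightarrow(u_0+2,i)\leftrightarrow\cdots\leftrightarrow(u,i).$$
All its nonendpoints are colliders.

Suppose $i\Rightarrow l$, and extend $\pi(t-1,i)$ by the edge $(t-1,i)\to b$. The colliders have level at most $t-3$, so they are ancestors of $b$ by (1). The only noncollider is $(t-1,i)$, and by (F1) it belongs to $A$.

Suppose $l\Rightarrow j$. By (1), every collider of $\pi(t,l)$ other than $(t-2,l)$ is an ancestor of $b$. So (F1) gives $(t-2,l)\notin\mathrm{an}(A)$. Since $(t-2,l)\to(t-1,j)$, we have $(t-1,j)\notin A$. ∎

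**Definition 3.2.** A set $X$ of tracks *resolves* a group $K$ if, for every ordered pair of distinct $i,j\in K$, there is $l\in X$ with $i\Rightarrow l\Rightarrow j$. A vertex is *thin* in an $\mathcal I$-map if it is nonadjacent there to some vertex at least four levels below it.

**Proposition 3.3.** *Suppose that every set of $r$ tracks resolves some group. If $\mathcal G'$ is an $\mathcal I$-map of $\mathcal G$ with $h(\mathcal G')<k$, then each level has at most $r-1$ vertices that are thin in $\mathcal G'$.*

*Proof.* Suppose $(t,l)$ is thin for all $l$ in a set $X$ of size $r$. By Lemma 2.2(2), for each $l\in X$ there is an ancestral set $A_l$ of $\mathcal G'$ that separates $(t,l)$ in $\mathcal G$ from a vertex of level at most $t-4$.

Let $K$ be a group resolved by $X$. For distinct $i,j\in K$, choose $l\in X$ with $i\Rightarrow l\Rightarrow j$. By Lemma 3.2, $A_l$ contains $(t-1,i)$ but not $(t-1,j)$. Hence $(t-1,j)$ is not an ancestor of $(t-1,i)$ in $\mathcal G'$.

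It follows that $\{t-1\}\times K$ is an antichain of $\mathcal G'$. It is a clique in $\mathcal G$, so by Lemma 2.2(3) it is a head of $\mathcal G'$ of size $k$. This is a contradiction. ∎

### 3.4 Choosing the tournament

We use a random tournament, in the manner of Erdős (1963). Resolving a group is a version of the complete separation property studied by Spencer (1970).

**Lemma 3.4.** *Let $r=\lceil8\log k\rceil$ and $g\ge128\log k$. There is a tournament on $[kg]$ in which every set of $r$ tracks resolves some group.*

*Proof.* Orient each pair independently and uniformly. Fix a set $X$ of size $r$ and a group $K$ disjoint from $X$. For distinct $i,j\in K$, the probability that no $l\in X$ has $i\Rightarrow l\Rightarrow j$ is $(3/4)^r$. This is at most $k^{-3}$, because $(3/4)^8<1/8$. So $X$ fails to resolve $K$ with probability at most $1/k$.

At least $g-r$ groups are disjoint from $X$. Their failure events involve disjoint sets of pairs, so they are independent. The probability that some $X$ resolves no group is therefore at most $(kg)^rk^{-(g-r)}$. Since $r\le9\log k$, the logarithm of this bound is at most
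$$(9\log g+18\log k-g)\log k.$$
We have $\log k\le g/128$, and $\log g\le7g/128$ because $g\ge128$. The bracket is thus at most $(63+18-128)g/128<0$. ∎

**Theorem 3.5.** *Let $k\ge2$ and $n\ge d\ge800k\log k$. There is a MAG $\mathcal G$ with $n$ vertices, degree at most $d$ and $h(\mathcal G)=k$, such that every $\mathcal I$-map $\mathcal G'$ with $h(\mathcal G')<k$ has at most*
$$\frac{28\log k}{d}\,n^2+dn$$
*nonadjacent pairs.*

*Proof.* Put $g=\lfloor d/(6k)\rfloor$ and $q=kg$. Then $g\ge128\log k$ and $d/7\le q\le d/6$. Use the tournament of Lemma 3.4 in Definition 3.1. By Lemma 3.1, the resulting MAG has the required degree and head size.

At most $qn$ pairs contain an isolated vertex of $\mathcal G$, and at most $3qn/2$ pairs have levels differing by at most one. Pairs whose levels differ by two or three are adjacent in $\mathcal G$, and so in $\mathcal G'$.

In every other nonadjacent pair of $\mathcal G'$, the higher vertex is thin. By Proposition 3.3, the number of these pairs is at most
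$$\sum_{t=1}^L(r-1)(t-1)q\ \le\ \frac{(r-1)n^2}{2q}\ \le\ \frac{28\log k}{d}\,n^2 .$$
The result follows because $5q/2\le d$. ∎

**Remark 1.** Fix $n$ and a distribution whose independences are exactly $\mathcal I(\mathcal G)$. A consistent score eventually prefers every $\mathcal I$-map to every graph that is not one (Hu and Evans, 2024, Definition 4.3). The MAGs with heads smaller than $k$ include an $\mathcal I$-map, namely a complete DAG. So in the large-sample limit, the best-scoring graph among them satisfies the bound of Theorem 3.5. If $n\ge40d$, that bound is less than $n(n-1-0.9n)/2$. Restricting the degree even to $0.9n$ then leaves no $\mathcal I$-map in the search space.

## 4 A matching bound

We now show that order $n^2/d$ nonadjacent pairs can always be kept, even by a DAG. The proof uses either a long chain or a decomposition into few antichains, as in Mirsky (1971).

**Theorem 4.1.** *Let $\mathcal G$ be a MAG with $n$ vertices, degree at most $d$ (where $d\ge1$) and $h(\mathcal G)\le k$. Then $\mathcal G$ has a DAG $\mathcal I$-map with at least*
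$$\frac{n^2}{20k^2(d+1)}-n$$
*nonadjacent pairs, and one can be found in polynomial time.*

*Proof.* We may assume $n>2k(d+1)$, since otherwise the bound is negative. By (F3), a topological ordering gives a DAG $\mathcal I$-map with
$$\sum_{i=1}^n\bigl(i-|M_{A_i}(v_i)|\bigr) \tag{2}$$
nonadjacent pairs, and every term of this sum is nonnegative. Let
$$W=\{v:|\mathrm{an}(v)|>n/(2k)\}.$$
This set is closed under taking descendants. Let $\ell$ be the largest size of a chain in $W$.

*Case 1: $\ell\ge n/(10k(d+1))$.* Let $c_1,\dots,c_\ell$ be such a chain, each vertex an ancestor of the next. List $\mathrm{an}(c_1)$ first, then $\mathrm{an}(c_2)\setminus\mathrm{an}(c_1)$, and so on, with the remaining vertices last. Order each part topologically.

The initial segment ending at $c_j$ is $\mathrm{an}(c_j)$, which contains no sibling of $c_j$. So the term of $c_j$ in (2) is at least $n/(2k)-(d+1)$. Summing over the chain gives the bound.

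*Case 2: $\ell<n/(10k(d+1))$.* We build the ordering from its end, by repeatedly deleting a childless vertex. The remaining set is then always ancestral.

The deletions begin in rounds. If $A$ remains at the start of a round, we delete one at a time the vertices of $W\cap A$ that have no child in $A$. Each round shortens the longest chain of $W\cap A$, so $W$ is exhausted after $\ell$ rounds. We then delete the other vertices in reverse topological order. Call $v_i$ *heavy* if $|M_{A_i}(v_i)|>n/2$.

Let $D$ be a district of the subgraph induced by an ancestral set. Let $H_D$ be the set of vertices of $D$ with no other descendant in $D$. Then $H_D$ is an antichain and $D\subseteq\mathrm{an}(H_D)$, so $H_D$ is a head. Therefore
$$|H_D|\le k,\qquad D\cup\mathrm{pa}(D)\subseteq\mathrm{an}(H_D). \tag{3}$$
Once $W$ is exhausted, (3) gives $|D\cup\mathrm{pa}(D)|\le k\cdot n/(2k)=n/2$. So no vertex deleted after the rounds is heavy.

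Now consider a round that starts from $A$. Districts only shrink under deletion. Hence a heavy vertex deleted in this round lies in a district $D$ of the subgraph induced by $A$ with $|D\cup\mathrm{pa}(D)|>n/2$. Such a district has more than $n/(2(d+1))$ vertices, so there are at most $2(d+1)$ of them. The vertices deleted from $D$ in this round belong to $H_D$, so there are at most $k$ of those.

In total there are at most $2k(d+1)\ell\le n/5$ heavy vertices. The term in (2) of any other vertex $v_i$ is at least $\max(i-n/2,0)$. So (2) is at least
$$\sum_{i=1}^n\max(i-n/2,0)-\frac n5\cdot\frac n2\ \ge\ \frac{n^2}8-\frac{n^2}{10}\ =\ \frac{n^2}{40}.$$
This suffices, as $k^2(d+1)\ge2$. In both cases the ordering and the DAG are computable in polynomial time. ∎

Let $\mu_j(n,d,k)$ be the largest $\mu$ with the following property: every MAG with $n$ vertices, degree at most $d$ and maximal head size at most $k$ has an $\mathcal I$-map with maximal head size at most $j$ and at least $\mu$ nonadjacent pairs.

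**Corollary 4.2.** *If $1\le j<k$ and $800k\log k\le d\le\sqrt n$, then*
$$\frac{n^2}{20k^2(d+1)}-n\ \le\ \mu_j(n,d,k)\ \le\ \frac{29\log k}{d}\,n^2 .$$

*Proof.* Combine Theorems 3.5 and 4.1, using $dn\le n^2/d$. ∎

## 5 Hardness of finding sparse $\mathcal I$-maps

A particular MAG may have a sparse $\mathcal I$-map with smaller heads. We show that it is hard to find one even when the MAG itself is given. Fix $k\ge4$. We reduce from 3-colourability of graphs of degree at most four, which is NP-complete (Garey et al., 1976).

### 5.1 The core

Let $\Gamma$ be such a graph, and denote the endpoints of each edge $e$ by $e(1)$ and $e(2)$. The *core* consists of disjoint *blocks*, each a bidirected clique on $k$ vertices. Every core vertex has one of $4k$ *types*.

- For each vertex $v$ of $\Gamma$ there is a block $\{v_0,\dots,v_{k-1}\}$, where $v_i$ has type $i$.
- For each edge $e$ and colour $\gamma\in[3]$ there is a block $\{e^\gamma_0,\dots,e^\gamma_{k-1}\}$, where $e^\gamma_i$ has type $(\gamma,i)$.

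The directed edges of the core are $v_\gamma\to e^\gamma_i$, for each edge $e$, each $\gamma\in[3]$ and $i\in[2]$, and $v=e(i)$.

To each type $\tau$ we assign a set $P(\tau)$ of permitted ancestor types. For $\gamma\in[3]$ and $i\in[2]$, put
$$P(\gamma)=\{\gamma,0\},\qquad P(\gamma,i)=\{(\gamma,i),\gamma,0\},\qquad P(\gamma,0)=\{(\gamma,0),(\gamma,1),(\gamma,2),\gamma\}.$$
For every other type, put $P(\tau)=\{\tau\}$. Note that $0\notin P(\gamma,0)$.

**Definition 5.1.** A graph whose vertex set includes the core vertices *respects types* if, whenever a core vertex of type $\sigma$ is an ancestor of a core vertex of type $\tau$, we have $\sigma\in P(\tau)$.

### 5.2 Switches

We attach one *switch* for each type, so that an $\mathcal I$-map must either respect types or be dense. List the core vertices as $c_1,\dots,c_m$.

The switch for $\tau$ has new vertices $a_i,b_i,x_i,y_i$ for $i\in[2m]$, and $z_0,\dots,z_m$. It has two bidirected *arms*,
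$$z_0\leftrightarrow x_1\leftrightarrow a_1\leftrightarrow x_2\leftrightarrow a_2\leftrightarrow\cdots\leftrightarrow x_{2m}\leftrightarrow a_{2m},$$
$$z_0\leftrightarrow y_1\leftrightarrow b_1\leftrightarrow y_2\leftrightarrow b_2\leftrightarrow\cdots\leftrightarrow y_{2m}\leftrightarrow b_{2m},$$
and three directed paths,
$$x_1\to\cdots\to x_{2m}\to b_1\to\cdots\to b_{2m},$$
$$y_1\to\cdots\to y_{2m}\to a_1\to\cdots\to a_{2m},$$
$$z_0\to z_1\to\cdots\to z_m.$$
If $c_l$ has type $\tau$, we add $x_l\leftarrow c_l\to y_l$. If the type of $c_l$ is outside $P(\tau)$, we add $z_l\to c_l$.

Let $\mathcal G_\Gamma$ be the core together with its $4k$ switches. It is acyclic and has
$$n=m+4k(9m+1)\le41km$$
vertices. A core vertex has at most $(k-1)+4+2+(4k-1)\le6k$ neighbours, and a switch vertex has at most five. A directed path that enters a switch from the core never leaves it. Since $\gamma\in P(\gamma,i)$ for $i\in[2]$, it follows that $\mathcal G_\Gamma$ respects types.

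**Lemma 5.1.** *Let $\mathcal F$ be an ADMG that respects types and is obtained from $\mathcal G_\Gamma$ by adding zero or more directed edges within blocks. Then in $\mathcal F$:*

1. *no two siblings in a switch are comparable;*
2. *every head in a switch has size at most three;*
3. *no switch vertex is a nonendpoint of an inducing path.*

*In particular, $\mathcal G_\Gamma$ is a MAG with $h(\mathcal G_\Gamma)=k$.*

*Proof.* Suppose a directed path leaves the switch for $\tau$ and returns to it. It must run within the core from a vertex with type outside $P(\tau)$ to a vertex of type $\tau$, which is impossible. So the ancestral relations within a switch are exactly those of its three directed paths. Siblings lie on different directed paths, which gives part 1. Three chains cover the switch, which gives part 2.

For part 3, Lemma 2.1 shows that such an inducing path is bidirected, and so lies in the union of the two arms. The vertex $z_0$ is not an ancestor of any other vertex of the arms, so it is not a nonendpoint. Hence the path lies in one arm.

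Let $u$ be the endpoint nearer to $z_0$, and let $w$ be the neighbour of the other endpoint on the path. Then $w$ is further from $z_0$ than $u$ is, and $w\in\mathrm{an}(u)$ by Lemma 2.1. But within an arm, no vertex is an ancestor of one nearer to $z_0$. This proves part 3.

In $\mathcal G_\Gamma$ each block is an antichain, so the graph is ancestral and each block is a head of size $k$. By part 3 and Lemma 2.1, an inducing path with a nonendpoint lies within a block, so its endpoints are adjacent. The last claim now follows from (F2) and part 2. ∎

**Lemma 5.2.** *Every $\mathcal I$-map $\mathcal G'$ of $\mathcal G_\Gamma$ with fewer than $m^2$ edges respects types.*

*Proof.* Consider the switch for $\tau$. Some pair $a_i,b_j$ with $i,j>m$ is nonadjacent in $\mathcal G'$. By Lemma 2.2(2), an ancestral set $A$ of $\mathcal G'$ separates this pair in $\mathcal G_\Gamma$.

In $\mathcal G_\Gamma$, every nonendpoint of the bidirected path from $a_i$ to $b_j$, other than $z_0$, is an ancestor of $a_i$ or $b_j$. By (F1), $A$ contains no descendant of $z_0$ in $\mathcal G_\Gamma$. So $A$ contains no core vertex with type outside $P(\tau)$.

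If $c_l$ has type $\tau$, consider the path
$$a_i\leftrightarrow x_i\leftrightarrow\cdots\leftrightarrow x_l\leftarrow c_l\to y_l\leftrightarrow\cdots\leftrightarrow y_j\leftrightarrow b_j .$$
Its colliders are ancestors of $a_i$ or $b_j$, and its only noncollider is $c_l$. By (F1), $c_l\in A$.

Thus $A$ contains all vertices of type $\tau$, and hence all their ancestors in $\mathcal G'$. Those ancestors that lie in the core have types in $P(\tau)$. ∎

### 5.3 The reduction

**Proposition 5.3.** *If $\mathcal G_\Gamma$ has an $\mathcal I$-map $\mathcal G'$ with $h(\mathcal G')<k$ and fewer than $m^2$ edges, then $\Gamma$ is 3-colourable.*

*Proof.* All ancestors in this proof are taken in $\mathcal G'$, which respects types by Lemma 5.2. By Lemma 2.2(3), every block contains two distinct comparable vertices. The sets $P(\tau)$ then imply the following.

- For each vertex $v$ of $\Gamma$, there is $\chi(v)\in[3]$ with $v_0\in\mathrm{an}(v_{\chi(v)})$.
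- For each edge $e$ and colour $\gamma$, there is $i\in[2]$ with $e^\gamma_i\in\mathrm{an}(e^\gamma_0)$.

Suppose that $\chi$ gives both endpoints of $e$ the colour $\gamma$. Take $i$ from the second statement and put $v=e(i)$. If $v_\gamma\in\mathrm{an}(e^\gamma_i)$, then $v_0\in\mathrm{an}(e^\gamma_0)$, which is not permitted. So $v_\gamma\notin\mathrm{an}(e^\gamma_i)$.

No other ancestral relation is permitted between distinct members of
$$\{v_1,\dots,v_{k-1},e^\gamma_i\}.$$
This set is therefore an antichain of $\mathcal G'$. It is connected in $\mathcal G_\Gamma$, through the edge $v_\gamma\to e^\gamma_i$. By Lemma 2.2(3) it is a head of size $k$, a contradiction. So $\chi$ is a proper colouring. ∎

**Proposition 5.4.** *If $\Gamma$ is 3-colourable, then $\mathcal G_\Gamma$ has an $\mathcal I$-map $\mathcal G'$ with $h(\mathcal G')<k$ and degree at most $25k^2$.*

*Proof.* As in Proposition 5.1 of Hu and Evans (2024), we add directed edges inside heads and then pass to a MAG. Let $\chi$ be a proper colouring. For each vertex $v$, add $v_0\to v_{\chi(v)}$. For each edge $e$ and colour $\gamma$, choose one $i\in[2]$ with $\chi(e(i))\ne\gamma$, and add $e^\gamma_i\to e^\gamma_0$. Keep all bidirected edges, and call the result $\mathcal F$.

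Every directed path in the core of $\mathcal F$ is contained in a path of the form
$$v_0\to v_\gamma\to e^\gamma_i\to e^\gamma_0,\qquad v=e(i),$$
or is a single edge $v_0\to v_\gamma$. The first displayed edge is present only if $\chi(v)=\gamma$, and the last only if $\chi(v)\ne\gamma$. So the whole path never occurs, and each proper subpath gives a permitted relation. Hence $\mathcal F$ is an ADMG that respects types.

Each block now contains a comparable pair. Together with Lemma 5.1(2) and $k\ge4$, this gives $h(\mathcal F)<k$. Let $\mathcal G'$ be the MAG given by (F4). Then $h(\mathcal G')<k$. Adding edges creates no m-separations, so $\mathcal I(\mathcal G')=\mathcal I(\mathcal F)\subseteq\mathcal I(\mathcal G_\Gamma)$.

It remains to bound the degree. Suppose two vertices are adjacent in $\mathcal G'$ but not in $\mathcal G_\Gamma$. By (F4) and Lemma 5.1(3), they are joined in $\mathcal F$ by an inducing path whose nonendpoints lie in a block $Q$. So both belong to $Q\cup\mathrm{pa}_{\mathcal F}(Q)$.

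A core vertex has at most $4k$ parents outside its block, so this set has at most $4k^2+k$ elements. Each vertex belongs to at most five such sets. The degree of $\mathcal G'$ is therefore at most $6k+5(4k^2+k)\le25k^2$. ∎

**Theorem 5.5.** *Fix $k\ge4$. Given a MAG $\mathcal G$ with $n$ vertices, degree at most $6k$ and $h(\mathcal G)=k$, it is NP-hard to distinguish between the following cases:*

1. *some $\mathcal I$-map $\mathcal G'$ with $h(\mathcal G')<k$ has degree at most $25k^2$;*
2. *every $\mathcal I$-map $\mathcal G'$ with $h(\mathcal G')<k$ has at least $n^2/(41k)^2$ edges.*

*Consequently, it is NP-hard to approximate the least number of edges in such an $\mathcal I$-map within a factor $n/(25000k^4)$.*

*Proof.* The graph $\mathcal G_\Gamma$ is computable in polynomial time, and by Lemma 5.1 it is a valid input. By adding isolated vertices to $\Gamma$, we may assume that $n$ is large enough for the two cases to exclude each other.

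If $\Gamma$ is 3-colourable, Proposition 5.4 gives case 1. Otherwise, Proposition 5.3 and $m\ge n/(41k)$ give case 2. The ratio of the two bounds on the number of edges is
$$\frac{n^2/(41k)^2}{25k^2n/2}>\frac{n}{25000k^4}.\qquad ∎$$

The order of this factor cannot be raised. If $\mathcal G$ has $n'$ vertices that are not isolated, every $\mathcal I$-map has at least $n'/2$ edges. A complete DAG on those vertices, with the others left isolated, is an $\mathcal I$-map within a factor $n$ of the optimum.

## 6 Conclusion and future work

Proposition 5.1 of Hu and Evans (2024) cannot be strengthened to preserve sparsity. A bound on head size that is too small by one can force almost every edge. For fixed $k$ and in the range of Corollary 4.2, the fraction of pairs that can always be kept nonadjacent has order exactly $1/d$. For fixed $k\ge4$, unless $\mathrm P=\mathrm{NP}$, no polynomial-time method improves on the complete DAG's worst-case approximation ratio by more than a constant factor.

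Several questions remain. The two constants in Corollary 4.2 differ by a factor of order $k^2\log k$, and the cases $k=2,3$ of Theorem 5.5 are open. We have measured sparsity by edges, which determine the dimension of a Gaussian model but not that of a discrete one. Finally, our results concern exact $\mathcal I$-maps, and hence the large-sample limit. It would be useful to know how many of the forced edges can be detected at a given sample size.

## References

Bernstein, D. I., Saeed, B., Squires, C. and Uhler, C. (2020). Ordering-based causal structure learning in the presence of latent variables. *AISTATS*. arXiv:1910.09014.

Chen, R., Dash, S. and Gao, T. (2021). Integer programming for causal structure learning in the presence of latent variables. *ICML*.

Chickering, D. M., Heckerman, D. and Meek, C. (2004). Large-sample learning of Bayesian networks is NP-hard. *Journal of Machine Learning Research* 5, 1287–1330.

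Claassen, T., Mooij, J. M. and Heskes, T. (2013). Learning sparse causal models is not NP-hard. *UAI*. arXiv:1309.6824.

Erdős, P. (1963). On a problem in graph theory. *Mathematical Gazette* 47, 220–223.

Garey, M. R., Johnson, D. S. and Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theoretical Computer Science* 1, 237–267.

Hu, Z. and Evans, R. J. (2020). Faster algorithms for Markov equivalence. *UAI*. arXiv:2007.02310.

Hu, Z. and Evans, R. J. (2024). A fast score-based search algorithm for maximal ancestral graphs using entropy. arXiv:2402.04777.

Mirsky, L. (1971). A dual of Dilworth's decomposition theorem. *American Mathematical Monthly* 78, 876–877.

Rantanen, K., Hyttinen, A. and Järvisalo, M. (2021). Maximal ancestral graph structure learning via exact search. *UAI*.

Richardson, T. S. (2003). Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics* 30, 145–157.

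Richardson, T. S. and Spirtes, P. (2002). Ancestral graph Markov models. *Annals of Statistics* 30, 962–1030.

Spencer, J. (1970). Minimal completely separating systems. *Journal of Combinatorial Theory* 8, 446–447.

Verma, T. and Pearl, J. (1990). Causal networks: semantics and expressiveness. *Uncertainty in Artificial Intelligence 4*, 69–76.
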